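# The exact optimal convergence rate of distributed optimization for randomly oriented convex cost functions

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how accurately $N$ agents can minimize a sum of smooth strongly convex costs on $\mathbb R^n$ in $k$ communication rounds. The costs have arbitrary given shapes and independent uniformly random orientations, $N$ and $k$ are fixed, and $n\to\infty$. In this framework we determine exactly the smallest mean square error attainable by any protocol with messages of $o(n^2)$ bits, for every agent, every time and every directed time-varying network. The error is given by a scalar recursion. A single algorithm, which is tuned on the shapes and does not know the network, attains all these values simultaneously. On static strongly connected networks and for nondegenerate costs, the recursion decays at a rate given by a mean-square small-gain equation. This equation involves only graph distances and Hessian spectra, and it is the same for quadratic and non-quadratic costs.**

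***Index Terms*— distributed optimization, rate of convergence, communication complexity, message passing, small-gain theory, random matrices**

## I. Introduction

Many decisions taken by networks of agents amount to minimizing a sum of private costs. Since communication is usually the scarce resource, a basic question is how close to the minimizer an agent can be after a given number of rounds.

Zanella, Varagnolo, Cenedese, Pillonetto and Schenato [1] examined two algorithms on scalar quadratic costs. Newton-Raphson consensus transmits curvatures and converges as fast as averaging. Its gradient variant does not transmit them, and obeys a small-gain bound that worsens with their diversity. The authors noted that such bounds are conservative, proposed the quadratic formulas as a guide for general costs, and left open the effects of time-varying communications and non-quadratic costs.

In dimension $n$ a curvature is an $n\times n$ matrix, so their comparison suggests a sharper question. What is the best that *any* algorithm can do if it cannot afford to transmit such a matrix?

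Earlier work can be arranged in three groups: analyses of given algorithms, worst-case lower bounds, and average-case analyses.

The first group includes small-gain proofs for time-varying graphs [2] and exact worst-case rates of gradient tracking [3]. These results do not say what other algorithms could achieve.

The second group gives round complexities up to constant factors, for algorithms whose iterates obey a span condition [4], [5], [6]. For unrestricted protocols there are bounds on the total number of bits [7], [8]. Moreover, [4] shows that a single round can be useless unless it carries order $n^2$ bits.

The third group includes average-case optimal centralized methods for quadratics [9] and approximate message passing. The latter has been developed for rotationally invariant matrices [10], [11], for convex regression [12] and for tree networks [13]. In certain estimation problems it is optimal among first-order methods [14].

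Here we assume that: a) the costs are smooth and strongly convex; b) they are independently and uniformly rotated; c) the dimension tends to infinity, with the number of agents and of rounds fixed. We obtain the following results.

- Theorem 4 gives the exact optimal error over all protocols with messages of $o(n^2)$ bits and unlimited local computation. It holds at every time and on every network, and Algorithm 1 attains it.
- Theorem 5 gives the decay rate of this error on static strongly connected networks, for nondegenerate costs. The quadratic formula turns out to be exact for general costs.
- Theorem 6 concerns quadratic costs with continuous nonconstant eigenvalue profiles. It shows that, with high probability, Algorithm 1 asymptotically keeps this rate when $k\to\infty$ at fixed large $n$.

Several ingredients have precedents. For two agents and without its smoothing step, Algorithm 1 is Peaceman-Rachford splitting with the divergence-free tuning of [10], [11], [12]. Iterates with orthogonal increments appear in [15]. The round-by-round lower bound follows the pattern of pointer chasing [16], and the norm estimate behind Theorem 6 follows [17]. To our knowledge, exact optimality among all bit-limited protocols is new, as is the rate formula for networks.

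## II. Problem formulation and notation

We use the normalized product $\langle x,y\rangle:=x^Ty/n$ and norm $\|x\|^2:=\langle x,x\rangle$. Gradients, Jacobians, the Frobenius norm $|\cdot|_F$ and the operator norm $|\cdot|$ are the usual ones.

There are $N\ge2$ agents. The *shapes* $f_i:\mathbb R^n\to\mathbb R$ are deterministic $C^2$ functions with

$$\mu I\preceq\nabla^2f_i\preceq LI,\qquad \|\nabla f_i(0)\|\le B,\tag{1}$$

where $\mu>0$. We set $\kappa:=L/\mu$. The local costs and the global minimizer are

$$\psi_i(x):=f_i(O_i^Tx),\qquad x^*:=\arg\min_x\sum_i\psi_i(x),$$

where $O_1,\dots,O_N$ are independent and Haar distributed on $SO(n)$.

The *network* is an arbitrary deterministic sequence of directed graphs, one for each round $k\ge1$. In a *protocol*, agent $i$ knows $O_i$ at time $0$. The shapes, the network and an independent random seed are public. In round $k$ each agent sends at most $b(n)$ bits on each outgoing link. These bits are arbitrary measurable functions of what it knows at time $k-1$. An *estimate* at time $k$ is any measurable function of what the agent knows after round $k$.

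An *event* is a pair $(i,k)$ with $k\ge0$. We write $(j,s)\preceq(i,k)$ if information held by $j$ at time $s$ can reach $i$ by time $k$, crossing at most one link per round. The *past* of an event is the set of events $\preceq$ it. A set of events is *closed* if it contains the past of each of its elements. We let $\ell_{ij}(k)$ be the largest $s$ with $(j,s)\preceq(i,k)$, or $-1$ if there is none.

The symbol $Z_s$ denotes a $\mathcal N(0,sI)$ vector, and $(\Gamma_s\varphi)(z):=\mathbb E\,\varphi(z+Z_s)$. We use Gaussian integration by parts and the Poincaré inequality:

$$\mathbb E\langle Z_s,\varphi(Z_s)\rangle=\tfrac sn\,\mathbb E\operatorname{tr}\nabla\varphi(Z_s),\qquad \operatorname{Var}h(Z_s)\le s\,\mathbb E\big[\nabla h^T\nabla h\big].$$

We also use the transportation inequality on $SO(n)$, $n\ge3$. It follows from the logarithmic Sobolev inequality [18, Ch. 5] and the Otto-Villani theorem [19]. If $O$ has the Haar law conditioned on a set of measure $p>0$, then it can be coupled with a Haar rotation $O'$ so that

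$$\mathbb E\,|O-O'|_F^2\le\frac{8}{n-2}\log\frac1p.\tag{2}$$

## III. The cavity algorithm

The algorithm writes $x^*$ as a sum of $N$ contributions. Each agent computes its own contribution from the sum of the others. The parameters are chosen so that, on average, this computation returns no echo of its input.

### A. Tuning of the parameters

Given $m_1,\dots,m_N\in[\mu,L]$, let $m:=\sum_jm_j$ and $\omega_i:=m-m_i$. Define $X_i(z)$ and $\tau_i(z)$ by

$$\nabla f_i(X_i(z))+\omega_iX_i(z)=mz,\qquad \tau_i(z):=X_i(z)-z.\tag{3}$$

The Jacobian of $\tau_i$ is $(m_iI-H)(H+\omega_iI)^{-1}$, with $H=\nabla^2f_i(X_i(z))$. Hence $\tau_i$ is $\kappa$-Lipschitz.

The vectors $u_i^*:=(m_ix^*-\nabla\psi_i(x^*))/m$ satisfy

$$x^*=\sum_ju_j^*,\qquad u_i^*=O_i\tau_i\Big(O_i^T\sum_{j\ne i}u_j^*\Big).\tag{4}$$

Given also $U_1^*,\dots,U_N^*\ge0$, let $S:=\sum_jU_j^*$ and $V_i^*:=S-U_i^*$. Let $\nu_i$ be the expected empirical spectral distribution of $\nabla^2f_i(X_i(Z_{V_i^*}))$. We call $(m_i,U_i^*)_{i\le N}$ a *tuning* if, for all $i$,

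$$\int\frac{m_i-a}{a+\omega_i}\,d\nu_i(a)=0,\qquad U_i^*=\mathbb E\|\tau_i(Z_{V_i^*})\|^2.\tag{5}$$

The first condition says that $\mathbb E\operatorname{tr}\nabla\tau_i(Z_{V_i^*})=0$. The *mean-square gain* of agent $i$ is

$$q_i:=\int\Big(\frac{m_i-a}{a+\omega_i}\Big)^2d\nu_i(a)=\frac1n\,\mathbb E\,|\nabla\tau_i(Z_{V_i^*})|_F^2.$$

**Lemma 1** A tuning exists. Every tuning satisfies $S\le B^2/\mu^2$ and

$$q_i\sum_{j\ne i}m_j\le(1-1/\kappa)\,m_i.\tag{6}$$

*Proof.* Let $R:=1+B^2/\mu^2$. On the set $[\mu,L]^N\times\{U^*\ge0,\ S\le R\}$ define

$$\hat m_i:=\Big(\int\frac{d\nu_i(a)}{a+\omega_i}\Big)^{-1}-\omega_i\in[\mu,L],\qquad \hat U_i:=\mathbb E\|\tau_i(Z_{V_i^*})\|^2.$$

The map with values $\big(\hat m,\ \hat U R/\max\{R,\sum_j\hat U_j\}\big)$ is continuous and preserves this set. By Brouwer's theorem it has a fixed point. There the first condition in (5) holds and $\hat U\ge U^*$, with equality if $S<R$.

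Write $Z=Z_{V_i^*}$ and $X=X_i(Z)$. Integration by parts gives $\mathbb E\langle Z,\tau_i(Z)\rangle=0$. Hence $\mathbb E\langle Z,X\rangle=V_i^*$ and $S_i:=\mathbb E\|X\|^2=V_i^*+\hat U_i\ge S$. From (3) and $\langle\nabla f_i(X)-\nabla f_i(0),X\rangle\ge\mu\|X\|^2$ we obtain

$$mV_i^*-\omega_iS_i\ge\mu S_i-B\sqrt{S_i}.$$

If $S>B^2/\mu^2$, this gives $mV_i^*>\omega_iS$ for all $i$. That is impossible, because both sides sum to $(N-1)mS$. Thus $S\le B^2/\mu^2<R$, and the fixed point is a tuning. The same computation applies to any tuning.

Finally, $m/(a+\omega_i)$ has mean $1$ and second moment $1+q_i$ under $\nu_i$. It is positive and at most $m/(\mu+\omega_i)$, so $1+q_i\le m/(\mu+\omega_i)$. Therefore $q_i\omega_i\le m_i-\mu$, which implies (6). ∎

Fix a tuning, and define

$$\Xi_i(c):=\mathbb E\big\|(\Gamma_{V_i^*-c}\,\tau_i)(Z_c)\big\|^2,\qquad 0\le c\le V_i^*.$$

If $V_i^*>0$, let $\beta_r$ be the mean square norm of the degree-$r$ part of the Hermite expansion of $\tau_i(Z_{V_i^*})$. Then

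$$\Xi_i(c)=\sum_{r\ge0}\beta_r(c/V_i^*)^r,\qquad \sum_r\beta_r=U_i^*,\qquad \sum_rr\beta_r=q_iV_i^*.\tag{7}$$

Hence $\Xi_i$ is nondecreasing and

$$0\le U_i^*-\Xi_i(c)\le q_i(V_i^*-c).\tag{8}$$

This is trivially true also when $V_i^*=0$.

### B. The iteration

---

**Algorithm 1** Cavity algorithm

*(storage allocation and constraints on parameters)*

1: $(m_j,U_j^*)_{j\le N}$ is a tuning

2: each agent stores the latest time-stamped pair $(u_j,U_j)$ that has reached it from each $j$

*(initialization)*

3: $u_j(s)=0$ and $U_j(s)=0$ for $s<0$

*(main algorithm)*

4: **for** $k=0,1,\dots$ and each agent $i$ **do**

5: $\quad z_i(k)=\sum_{j\ne i}u_j(\ell_{ij}(k)),\qquad V_i(k)=\sum_{j\ne i}U_j(\ell_{ij}(k))$

6: $\quad u_i(k)=O_i\,(\Gamma_{V_i^*-V_i(k)}\tau_i)(O_i^Tz_i(k)),\qquad U_i(k)=\Xi_i(V_i(k))$

7: $\quad x_i(k)=z_i(k)+u_i(k)$

8: $\quad$ send the new pair and the stored pairs in round $k+1$

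---

By induction, $U_i(k)$ and $V_i(k)$ are nondecreasing in $k$ and bounded by $U_i^*$ and $V_i^*$. Thus line 6 is well defined. It is a Gaussian average of proximal steps on $\psi_i$, and for quadratic costs it reduces to one regularized Newton step.

Each link carries at most $N$ vectors per round. On a static undirected tree one vector suffices: an agent sends each neighbor its own $u_i(k)$ plus the vectors just received from its other neighbors.

The scalars in lines 5 and 6 are deterministic. They define the quantity that will turn out to be the optimal error:

$$\mathcal E_i(k):=S-V_i(k)-U_i(k).\tag{9}$$

## IV. Optimality among all protocols

The analysis has three steps: 1) we run Algorithm 1 alongside an arbitrary protocol and encode both in short records; 2) we show that each increment of $u_i$ looks like independent Gaussian noise to the other agents until it can have reached them; 3) we identify the conditional law of $x^*$.

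Throughout, $N,\mu,L,B$, the network and a horizon $K$ are fixed, and $b(n)=o(n^2)$. The shapes, the tuning and the protocol may vary arbitrarily with $n$, so all limits are uniform in them. In particular we may fix the random seed.

### A. Transformation into a system of records

In this section we round the coordinates of each $u_i(k)$ to multiples of $1/n$ as soon as it is computed. All the maps involved are uniformly Lipschitz and bounded at the origin. Up to time $K$, the iterates therefore have bounded norm, and rounding changes them by $O(1/n)$. Each of them now takes $O(n\log n)$ bits.

The *record* $R_{i,k}$ consists of $u_i(k)$, the rounded value of $O_i^Tz_i(k)$, and all the protocol messages sent by $i$ in round $k+1$. It has $o(n^2)$ bits. It is a function of $O_i$ and of the records of the events strictly preceding $(i,k)$. Let

$$\mathcal H_{i,k}:=\sigma\big((O_j)_{j\ne i},\,R_{i,0},\dots,R_{i,k-1}\big).$$

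Induction on time gives two facts about a closed set $\Pi$ of events.

**(R1)** If $(i,k)\notin\Pi$, then the records of $\Pi$ are $\mathcal H_{i,k}$-measurable. Indeed, the events of agent $i$ in $\Pi$ have times less than $k$, and all the other records can be recomputed.

**(R2)** The records of $\Pi$ take a value $\pi$ if and only if $O_j\in A_j(\pi)$ for all $j$. Here $A_j(\pi)$ is the set of rotations for which agent $j$, given the earlier records in $\pi$, produces its own records in $\pi$. Given $\pi$, the rotations are thus independent, and $O_j$ is Haar conditioned on $A_j(\pi)$.

Write $\xi\approx\xi'$ if $\mathbb E\|\xi-\xi'\|^2\to0$, and likewise for scalars. We say that $\xi$ is *$s$-fresh* for a $\sigma$-field $\mathcal G$ if

$$\mathbb E\,W_2^2\big(\mathrm{Law}(\xi\mid\mathcal G),\ \mathcal N(0,sI)\big)\to0,$$

where $W_2$ is the Wasserstein distance for $\|\cdot\|$. The variance $s$ is bounded and may depend on $n$. Equivalently, with auxiliary randomness one can construct $Z_s$ independent of $\mathcal G$ such that $\xi\approx Z_s$.

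Freshness is preserved if $\mathcal G$ is reduced, or enlarged by independent randomness. It is also preserved if $\xi$ is replaced by $\xi'\approx\xi$, or multiplied by a $\mathcal G$-measurable rotation. Moreover, if $\xi$ is $s$-fresh for $\mathcal G$ and $\xi'$ is $s'$-fresh for $\mathcal G\vee\sigma(\xi)$, then $\xi+\xi'$ is $(s+s')$-fresh for $\mathcal G$. To see this, construct the two Gaussian vectors with separate auxiliary variables.

### B. Analysis of the increments

Let $\Delta u_i(k):=u_i(k)-u_i(k-1)$ and $\Delta U_i(k):=U_i(k)-U_i(k-1)$. Call the event $(i,k)$ *good* if $\Delta u_i(k)$ is $\Delta U_i(k)$-fresh for $\mathcal H_{i,k}$.

**Lemma 2** Let $\Pi$ be closed. Let $J$ be a set of good events outside $\Pi$, none of which belongs to agent $i$. Then $\sum_J\Delta u_j(s)$ is $\sum_J\Delta U_j(s)$-fresh for the $\sigma$-field generated by $O_i$ and the records of $\Pi$.

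*Proof.* List $J$ by nondecreasing time, and take $(j,s)\in J$. The union of $\Pi$ and the pasts of the previously listed events is closed and does not contain $(j,s)$. By (R1), and since $i\neq j$, the field $\mathcal H_{j,s}$ determines $O_i$, the records of $\Pi$ and all the previously listed increments. We can therefore add the increments one at a time. ∎

**Lemma 3** Every event $(i,k)$ with $k\le K$ is good.

*Proof.* Up to rounding, $u_i(0)$ is uniform on the sphere of radius $\sqrt{U_i(0)}$ and independent of the other rotations. Hence $(i,0)$ is good.

Let $k\ge1$, and assume that all events at earlier times are good. Write $O=O_i$ and $\mathcal H=\mathcal H_{i,k}$. Let $\mathcal P$ be generated by the records of the past of $(i,k-1)$. By (R1), $\mathcal H=\mathcal P\vee\sigma((O_j)_{j\ne i})$. Set

$$c:=V_i(k-1),\quad s:=V_i(k)-c,\quad \xi:=z_i(k)-z_i(k-1),\quad \varphi:=\Gamma_{V_i^*-V_i(k)}\tau_i.$$

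Let $\zeta$ be the rounded value of $O^Tz_i(k-1)$, which is $\mathcal P$-measurable.

By (R1), $\xi$ is $\mathcal H$-measurable. By Lemma 2, it is $s$-fresh for $\mathcal P\vee\sigma(O)$. Lemma 2 with $\Pi=\emptyset$ shows that $z_i(k-1)$ is $c$-fresh for $\sigma(O)$, so $\zeta\approx Z_c$ under a suitable coupling. Line 6 gives

$$\Delta u_i(k)\approx O\varphi_\zeta(O^T\xi),\qquad \varphi_\zeta(h):=\varphi(\zeta+h)-(\Gamma_s\varphi)(\zeta).\tag{10}$$

*Step 1: replacing the rotation.* Let $\pi$ be the value of the records generating $\mathcal P$. By (R2), the Haar measure of $A_i(\pi)$ is at least the probability of $\pi$. Its expected negative logarithm is thus at most the entropy of $\pi$, which is $o(n^2)$.

Apply (2) for each value of $\pi$. From $\pi$, $O$ and auxiliary randomness we obtain a rotation $O'$ that is Haar given $\mathcal P$ and satisfies

$$\mathbb E\,|O-O'|_F^2=o(n).\tag{11}$$

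Given $\mathcal P$, the pair $(O,O')$ is independent of the other rotations, by (R2). Hence $O'$ is independent of $\mathcal H$.

The vector $\xi$ is still $s$-fresh for $\mathcal G:=\mathcal P\vee\sigma(O,O')$. Choose $Z_s\approx\xi$ independent of $\mathcal G$. Given $\mathcal G$, the vector $\varphi_\zeta(O^TZ_s)$ has mean zero. By the Poincaré inequality, its covariance is at most $\kappa^2sI$. Now

$$\|O\varphi_\zeta(O^TZ_s)-O'\varphi_\zeta(O'^TZ_s)\|\le\|(O-O')\varphi_\zeta(O^TZ_s)\|+\kappa\|(O-O')^TZ_s\|.$$

Each term on the right has conditional mean square at most $\kappa^2s|O-O'|_F^2/n$. By (10), (11) and the Lipschitz property of $\varphi_\zeta$,

$$\Delta u_i(k)\approx O'\varphi_\zeta(O'^T\xi).\tag{12}$$

*Step 2: length and direction.* Write $\xi=\|\xi\|e$, with $e$ an $\mathcal H$-measurable unit vector. Then $\theta:=O'^Te$ is uniform on the unit sphere and independent of $\mathcal H$. We may write $\theta=g/\|g\|$, with $g$ standard Gaussian and independent of $\mathcal H$ and $Z_c$. Since $\|\xi\|\approx\sqrt s$,

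$$w:=\varphi_\zeta(O'^T\xi)\approx Y:=\varphi(Z_c+\sqrt s\,g)-(\Gamma_s\varphi)(Z_c).$$

The second term of $Y$ is the conditional mean of the first given $Z_c$. Hence

$$\mathbb E\|Y\|^2=\Xi_i(c+s)-\Xi_i(c)=\Delta U_i(k).$$

Integration by parts and (5) give

$$\mathbb E\langle Y,g\rangle=\tfrac{\sqrt s}{n}\,\mathbb E\operatorname{tr}\nabla\tau_i(Z_{V_i^*})=0.$$

The vector $Y$ is a uniformly Lipschitz function of two standard Gaussian vectors. By the Poincaré inequality, $\|Y\|$ and $\langle Y,g\rangle$ have variance $O(1/n)$. Consequently

$$\|w\|\approx\sqrt{\Delta U_i(k)},\qquad \langle w,\theta\rangle\approx0.\tag{13}$$

*Step 3: conclusion.* Condition on $\mathcal H$ and $\theta$. Then $w$ is fixed, and $O'$ is uniform among the rotations that map $\theta$ to $e$. Thus

$$O'w=\langle w,\theta\rangle e+\|w-\langle w,\theta\rangle\theta\|\,\theta',$$

where $\theta'$ is conditionally uniform on the unit sphere of $e^\perp$. Such a vector can be obtained by projecting and normalizing a standard Gaussian vector, so it is $1$-fresh for $\mathcal H$. By (12) and (13), $\Delta u_i(k)\approx\sqrt{\Delta U_i(k)}\,\theta'$. Hence $(i,k)$ is good. ∎

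### C. The optimal error

Fix an event $(i,k)$. Later rounds affect neither $x^*$ nor the estimates at time $k$. We may therefore suppose that in rounds $k+1,\dots,K$ the graph is complete and the protocol is silent.

Let $\delta_j(s):=U_j^*-U_j(s)$. For $s>k$, (8) gives $\delta_j(s)\le q_j\sum_{l\ne j}\delta_l(s-1)$. Since $\delta_j(k)\le Sm_j/\mu$, (6) yields

$$\eta^2:=\sum_j\delta_j(K-1)\le N\kappa S\,(1-1/\kappa)^{K-1-k}.\tag{14}$$

Write $\xi\simeq\xi'$ if $(\mathbb E\|\xi-\xi'\|^2)^{1/2}\le C\eta+o(1)$, where $C$ depends only on $N$ and $\kappa$.

We first show that the iterates approach $x^*$. Let

$$\bar x:=\sum_ju_j(K-1),\qquad y_j:=O_jX_j(O_j^Tz_j(K)).$$

Since $z_j(K)=\bar x-u_j(K-1)$, we have

$$y_j-\bar x=\big[O_j\tau_j(O_j^Tz_j(K))-u_j(K)\big]+\Delta u_j(K).$$

The bracket has norm at most $\kappa\eta+1/n$, because $V_j^*-V_j(K)\le\eta^2$. By Lemma 3, the last term has root mean square at most $\eta+o(1)$. Hence $y_j\simeq\bar x$.

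By (3) and $\sum_j\omega_j=(N-1)m$,

$$\sum_j\nabla\psi_j(y_j)=\sum_j\big(mz_j(K)-\omega_jy_j\big)=\sum_j\omega_j(\bar x-y_j).$$

Smoothness and strong convexity then give $\|\bar x-x^*\|\le\kappa\sum_j\|\bar x-y_j\|$. Thus $x^*\simeq y_i$.

Next, let $\mathcal K$ be generated by $O_i$ and the records of the past of $(i,k)$. Every estimate $y$ of agent $i$ at time $k$ is $\mathcal K$-measurable. By Lemmas 2 and 3, $z_i(K)-z_i(k)$ is $(V_i(K)-V_i(k))$-fresh for $\mathcal K$. Put $c:=V_i(k)$. Since $V_i^*-V_i(K)\le\eta^2$, there is $Z_{V_i^*-c}$ independent of $\mathcal K$ such that

$$x^*\simeq\tilde x:=O_iX_i\big(O_i^Tz_i(k)+Z_{V_i^*-c}\big).\tag{15}$$

Lines 6 and 7 show that $\mathbb E[\tilde x\mid\mathcal K]$ equals $x_i(k)$ up to rounding. Also $O_i^Tz_i(k)\approx Z_c$, by Lemma 2. Therefore

$$\begin{aligned}\mathbb E\big\|\tilde x-\mathbb E[\tilde x\mid\mathcal K]\big\|^2&=\mathbb E\|X_i(Z_{V_i^*})\|^2-\mathbb E\|(\Gamma_{V_i^*-c}X_i)(Z_c)\|^2+o(1)\\&=S-c-\Xi_i(c)+o(1)=\mathcal E_i(k)+o(1).\end{aligned}$$

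The cross terms vanish here by integration by parts and (5).

No $\mathcal K$-measurable $y$ is closer to $\tilde x$ in mean square than the conditional mean. Apply the triangle inequality to (15), let $n\to\infty$, and then let $K\to\infty$ using (14). This proves our main result.

**Theorem 4** Fix $N,\mu,L,B$, a directed time-varying network, an agent $i$, a time $k$, and a message length $b(n)=o(n^2)$. Let the costs be independent Haar rotations of shapes satisfying (1). As $n\to\infty$, uniformly over shapes, tunings and protocols:

a) Algorithm 1, with or without rounding, satisfies

$$\mathbb E\|x_i(k)-x^*\|^2=\mathcal E_i(k)+o(1);$$

b) every estimate $y$ of agent $i$ at time $k$, in any protocol, satisfies

$$\mathbb E\|y-x^*\|^2\ge\mathcal E_i(k)-o(1);$$

c) the laws of $O_i^Tx^*$ and $X_i(Z_{V_i^*})$ are at $W_2$ distance $o(1)$. In particular, $\mathbb E\|x^*\|^2=S+o(1)$.

Thus nothing is gained by increasing the message length from $O(n\log n)$ to any $o(n^2)$.

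The restriction on $b(n)$ cannot be relaxed to $O(n^2)$. By a volume bound, $O(n^2\log(1/\epsilon))$ bits describe a rotation within $\epsilon$ in operator norm. An agent that has received all these descriptions can compute $x^*$ within $O(\epsilon)$. This is the regime of Newton-Raphson consensus, which exchanges Hessians.

## V. Convergence rate analysis

We now take a static strongly connected network. Let $d_{ij}$ be the distance from $j$ to $i$, and let $D$ be the diameter.

### A. General convex costs

We call a tuning *nondegenerate* if $S>0$ and all $q_i>0$. Note that $q_i=0$ only when $\nu_i$ is a point mass. Assume nondegeneracy, and define the $N\times N$ matrix

$$M(\rho)_{ij}:=q_i\,\rho^{-2d_{ij}}\quad(i\ne j),\qquad M(\rho)_{ii}:=0.$$

Its Perron root is continuous and strictly decreasing in $\rho$, and it diverges as $\rho\to0$. By (6), it is less than $1$ at $\rho=1$. Hence there is a unique $\rho^*\in(0,1)$ such that

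$$\text{the Perron root of }M(\rho^*)\text{ equals }1.\tag{16}$$

If $v>0$ is the Perron vector, then $v_i(\rho^*)^{2k}$ solves

$$r_i(k)=q_i\sum_{j\ne i}r_j(k-d_{ij}).\tag{17}$$

By (8), $\delta_i(k)$ satisfies (17) with "$\le$" for $k\ge0$. Comparison gives $\delta_i(k)\le C(\rho^*)^{2k}$.

For the converse, note that some $U_j^*$ is positive. Hence $V_i^*>0$ for $i\ne j$. Then (7) gives $U_i^*>0$ for these $i$, and so $V_j^*>0$ too. By (7) every $\Xi_i$ is strictly increasing, and induction shows that $\delta_i(k)>0$ for all $k$.

Again by (7), $(U_i^*-\Xi_i(c))/(V_i^*-c)\to q_i$ as $c\uparrow V_i^*$. For any $\epsilon\in(0,1)$ and large $k$, the $\delta_i(k)$ therefore satisfy (17) with "$\ge$" and gains $(1-\epsilon)q_i$. Comparison gives $\delta_i(k)\ge c_\epsilon\rho_\epsilon^{2k}$, where $c_\epsilon>0$ and $\rho_\epsilon\to\rho^*$ as $\epsilon\to0$. Both bounds transfer to $\mathcal E_i(k)=\sum_j\delta_j(k-d_{ij})$.

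Finally, the $\nu_i$ determine the $m_i$. The first condition in (5) reads $\int(a+\omega_i)^{-1}d\nu_i=1/m$, so $\omega_i$ increases strictly with $m$. The numbers $m_i/m=\int a(a+\omega_i)^{-1}d\nu_i$ then decrease strictly with $m$, and they sum to one for only one value of $m$. We have proved the following.

**Theorem 5** For a static strongly connected network, fixed shapes and a nondegenerate tuning, every agent has

$$\lim_{k\to\infty}\mathcal E_i(k)^{1/(2k)}=\rho^*.$$

The rate $\rho^*$ depends only on the distances $d_{ij}$ and on the spectra $\nu_1,\dots,\nu_N$.

By Theorem 4c), $\nu_i$ is the mean Hessian spectrum at a point that has the asymptotic law of the optimum. In this sense the quadratic rule of thumb proposed in [1] is exact for the optimal algorithm.

Theorems 4 and 5 combine directly when $\mathcal E_i(k)$ does not depend on $n$. This is the case if each $f_i$ is a sum of copies of a fixed function of $p$ variables, acting on disjoint blocks of coordinates, since a tuning in dimension $p$ then serves for every $n$ divisible by $p$. The optimal error converges to $\mathcal E_i(k)$, and $\rho^*$ is the optimal rate over all protocols with $o(n^2)$-bit messages.

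*Equal spectra.* If all the $\nu_i$ coincide, then all $q_i$ equal some $q$. Let $\beta:=(N-1)q$, and let $\bar d$ be the mean distance between distinct agents. On an undirected graph, the Perron root lies between the mean and the largest row sum. Jensen's inequality then gives

$$\beta^{1/(2\bar d)}\le\rho^*\le\beta^{1/(2D)}.$$

The rate is thus governed by distances rather than by a spectral gap.

*Two agents.* Take equal quadratic shapes with $S>0$, with half of the eigenvalues at $\mu$ and half at $L$. Then $m_i=\sqrt{\mu L}$, (8) is an equality, and

$$\rho^*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \mathcal E_i(k)=\frac{1+(\rho^*)^2}{2}\,(\rho^*)^{2k}\,S.$$

The accelerated rate is therefore a barrier at every fixed number of rounds, without any span condition.

### B. Stability analysis for quadratic costs

Theorem 4 lets $n$ grow before $k$. For quadratic costs we can also control all times at once.

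**Theorem 6** Let the network be static and strongly connected. Let $f_i$ be quadratic with Hessian eigenvalues $a_i(r/n)$, $r=1,\dots,n$, where $a_i:[0,1]\to[\mu,L]$ is continuous and nonconstant. Fix $\epsilon>0$. With probability tending to one as $n\to\infty$, Algorithm 1 without rounding satisfies $\|x_i(k)-x^*\|=O((\rho^*+\epsilon)^k)$ as $k\to\infty$, for all $i$.

*Proof.* Let $T_i:=(m_iI-\nabla^2\psi_i)(\nabla^2\psi_i+\omega_iI)^{-1}$. By (4), the errors $e_i:=u_i-u_i^*$ obey the linear time-invariant system

$$e_i(k)=T_i\sum_{j\ne i}e_j(k-d_{ij}),\qquad x_i(k)-x^*=\sum_je_j(k-d_{ij}).\tag{18}$$

Let $\mathcal T$ be its transition matrix on the last $D$ values of the $e_i$. Each block of $\mathcal T^k$ is a sum of distinct products $T_w=T_{w_1}\cdots T_{w_r}$, where $r\le k$ and adjacent letters differ. Put $q_w:=\prod_lq_{w_l}$. The sum of $q_w$ over the words in a block is the corresponding entry for the scalar system (17). It is therefore at most $C(\rho^*)^{2k}$.

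It suffices to argue along subsequences on which the $m_i$ converge. Then the $q_i$ converge to positive limits and $\rho^*$ converges. We keep the same symbols for the limits.

We may take the Hessians of the shapes to be diagonal. Let $G_i:=O_i\Lambda_iO_i^T$, where $\Lambda_i$ holds the ordered eigenvalues of an independent matrix from the normalized Gaussian orthogonal ensemble. The $G_i$ are then independent matrices from that ensemble. If $F$ is the semicircle distribution function, Wigner's theorem gives $|\nabla^2\psi_i-a_i(F(G_i))|\to0$ in probability.

Schultz's theorem [20] states that the norm of any fixed polynomial in the $G_i$ converges almost surely to its norm in free semicircular variables. By uniform approximation, the norms of the blocks of $\mathcal T^k$ converge in probability to the norms of the same sums in free self-adjoint operators $t_i$. By (5), $t_i$ has mean $0$ and variance $q_i$.

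We bound these norms by the standard proof of Haagerup's inequality. In the free product Hilbert space, let $Q_i$ project onto the tensors whose first factor has index $i$. These projections are mutually orthogonal. Since $t_i$ is centered,

$$t_i=c_i+p_i+c_i^*,\qquad c_i:=Q_it_i(I-Q_i),\qquad p_i:=Q_it_iQ_i,$$

and $c_i^*c_i=q_i(I-Q_i)$.

In the expansion of a word, a factor $p$ or $c^*$ can only be followed by a factor $c^*$. A word of length $r$ thus splits into $2r+1$ patterns: a string of $c$'s, at most one $p$, and a string of $c^*$'s. Summing one pattern over a set of words gives an operator $\sum_{\alpha,\gamma}c_\alpha B_{\alpha\gamma}c_\gamma^*$. Here $B_{\alpha\gamma}$ is zero, the identity, or a sum of distinct $p_i$.

The products $c_\alpha$ of a given length have orthogonal ranges and norms at most $\sqrt{q_\alpha}$. The $p_i$ have orthogonal supports. The operator therefore has norm at most

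$$\Big(\sum_{\alpha,\gamma}q_\alpha q_\gamma|B_{\alpha\gamma}|^2\Big)^{1/2}\le\max_i\frac{|t_i|}{\sqrt{q_i}}\,\Big(\sum_wq_w\Big)^{1/2}.$$

Now sum over patterns, lengths and blocks. For each fixed $k\ge1$, we obtain $|\mathcal T^k|\le C'k^2(\rho^*)^k$ with probability tending to one, where $C'$ does not depend on $k$. Choosing $k$ large bounds the spectral radius of $\mathcal T$ by $\rho^*+\epsilon/2$. ∎

Equation (16) is a small-gain condition for (18) in which powers add instead of amplitudes. This quantifies the conservatism of the usual test. On the complete graph with equal spectra, the operator-norm test certifies only the rate $(N-1)|T_1|\ge(N-1)\sqrt q$, whereas $\rho^*=\sqrt{(N-1)q}$.

## VI. Conclusions and Future Works

For independently oriented, smooth and strongly convex costs in high dimension, the best accuracy available with $o(n^2)$-bit messages is given by one scalar recursion. It is attained by one algorithm on every network. Time variation enters only through the age of the latest information from each agent. On static networks, non-quadratic costs affect the rate only through their Hessian spectra at the optimum.

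Three questions remain open. The first is the case of correlated orientations, as when the agents observe a common unknown signal. The second is whether Theorem 6 extends to non-quadratic costs. The third is whether one vector per link can attain $\mathcal E_i(k)$ on every graph with cycles.
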